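# On-line Prediction and Balancing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic master predicts a boolean sequence from the advice of $N$ experts, one of which errs at most $k$ times. The Binomial Weighting algorithm makes at most $2k+2\sqrt{k\ln N}+\log N$ mistakes. We find the best possible excess over $2k$, up to a factor $1+o(1)$ as $N\to\infty$, however fast $k$ grows. When $k/\ln N\to\infty$ it is $2^{N-3}r$, where
$$r+(1-r)\ln(1-r)=\min\{1,\;2k\ln N/4^{N-3}\}.$$
Thus the binomial bound has the right second-order term exactly when $k\ln N=o(4^N)$. Beyond that point we give a better master, which remembers how the experts were split on its past mistakes, and we prove a matching lower bound.

**Keywords:** On-line learning, expert advice, mistake bounds, binomial weights, balancing games.

## 1. Introduction

In each of a series of trials, $N$ experts predict a bit. A deterministic master sees their votes, makes its own prediction, and then learns the outcome. The master knows that some expert will make at most $k$ mistakes. Let $\mathrm{WC}(N,k)$ be the smallest worst-case number of mistakes that a master can guarantee.

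Cesa-Bianchi, Freund, Helmbold and Warmuth (1996) introduced the Binomial Weighting algorithm and proved the mistake bound
$$\mathrm{BW}(N,k)=\max\Big\{q:\ 2^q\le N\tbinom{q}{\le k}\Big\}.$$
Together with results of Littlestone and Warmuth (1994) and Cesa-Bianchi et al. (1997), this gives, for $N\ge2$,
$$2k+\lfloor\log N\rfloor\le \mathrm{WC}(N,k)\le \mathrm{BW}(N,k)\le 2k+2\sqrt{k\ln N}+\log N. \tag{1}$$
They showed that their bound is within one of optimal when $N$ is doubly exponential in $k$, and that $\mathrm{BW}/\mathrm{WC}\to1$ in general. Once $k\gg\ln N$, however, the last statement reflects only the term $2k$, which two experts already force. The dependence on $N$ lies in the *excess* $\mathrm{WC}(N,k)-2k$.

Later work sharpened the lower bound for fixed $k$ (Ellis, Ponomarenko & Yan, 2005) and for $k$ proportional to $\log N$ (Cooper & Ellis, 2009). Filmus, Hanneke, Mehalel and Moran (2023) showed that the randomized optimum is $k+\Theta(\sqrt{k\log N}+\log N)$. In their deterministic bound the square root appears only as an upper estimate.

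The problem is also a balancing game in the sense of Spencer (1977). Such games stay bounded when the vectors come from a finite set (Bárány, 1979). For sign vectors, Bárány and Lim (2025) found the least level below which all coordinates can be kept forever. It is $(1-o(1))2^{N-2}$, and by Lemma 1 below it bounds the excess.

We determine the excess asymptotically. It agrees with the binomial bound while $k\ln N=o(4^N)$, falls below it along an explicit curve, and levels off at $2^{N-3}$ when $2k\ln N$ reaches $4^{N-3}$.

Section 2 states the result and describes the new masters. Section 3 proves the lower bound, and Section 4 concludes. Two technical lemmas are proved in the appendices.

**Notation.** We write $\log$ for the binary logarithm and $s_+$ for $\max(s,0)$. A *sign vector* has entries $\pm1$. The largest coordinate of $x$ is $\mathrm{top}(x)$, and the average of its two largest coordinates is $\mathrm{pair}(x)$. The variable $G$ is standard normal. "Polylog" stands for a quantity bounded by a fixed power of $\ln N$. Throughout, $\Gamma=2^{N-3}$.

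## 2. Master Algorithms That Use Tables

The function
$$T(r)=r+(1-r)\ln(1-r)=\int_0^r\frac{y\,dy}{1-r+y}$$
increases from $0$ to $1$ on $[0,1]$. Let $\rho$ be its inverse, with $\rho(\tau)=1$ for $\tau\ge1$. Note that $\rho(\tau)\sim\sqrt{2\tau}$ as $\tau\to0$.

**THEOREM 1** *If $N\to\infty$ and $k/\ln N\to\infty$, then*
$$\mathrm{WC}(N,k)=2k+(1+o(1))\,\Gamma\,\rho\!\left(\frac{2k\ln N}{\Gamma^2}\right).$$

For $k=O(\ln N)$ the excess is a constant fraction of the whole bound, and Theorems 2–4 of Cesa-Bianchi et al. (1996) already give $\mathrm{WC}-2k\sim\mathrm{BW}-2k$. So every range of $k$ is covered.

We work with the following game. The position $x\in\mathbb Z^N$ starts at $0$. In each round Paul offers a sign vector $v$, and Carol adds $v$ or $-v$ to $x$. Let $V(N,q)$ and $W(N,q)$ be the largest values of $\mathrm{top}(x)$ and $\mathrm{pair}(x)$, respectively, that Paul can force after exactly $q$ rounds.

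**LEMMA 1** *Let $N\ge2$.*

a. *$\mathrm{WC}(N,k)\ge q$ if and only if $V(N,q)\ge q-2k$.*

b. *$W$ is nondecreasing in both arguments, and $\mathrm{WC}(N,k)\ge2k+W(N,2k)$.*

c. *$V(N,q)\le\sqrt{2q\ln N}$.*

**Proof:** Encode the votes by $v$ and the outcome by Carol's sign. After $q$ rounds, $x_i$ equals $q$ minus twice the number of mistakes of expert $i$.

If $V\ge q-2k$, the adversary presents Paul's vectors and always contradicts the master, who thereby chooses the signs. If $V<q-2k$, the master predicts against the sign Carol would choose, and records a round only when it errs. After $q$ mistakes every expert would have erred more than $k$ times. This proves (a).

Paul can duplicate a coordinate, and he can freeze $x_i+x_j$ by giving $i$ and $j$ opposite signs. So $W$ is monotone. It is an integer because all coordinates have the same parity. Now apply (a) with $q=2k+W(N,2k)$.

For (c), Carol minimizes $\sum_ie^{\alpha x_i}$, which then grows by a factor of at most $e^{\alpha^2/2}$ per round. Take $\alpha=\sqrt{2\ln N/q}$. ∎

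### 2.1. The table strategy

This strategy is classical (Bárány, 1979). Fix a representative of each class $\{v,-v\}$. Carol keeps a *table* of representatives, initially empty. If the offered representative is absent, she adds it to the position and enters it in the table. Otherwise she subtracts it and removes it. The corresponding master sides with the group of experts that was right the last time the same split occurred.

Let $z$ be the sum of the vectors in the table. For a unit vector $e$, the average of $|\langle e,v\rangle|$ over all sign vectors is at most 1. Hence
$$\|z\|_2\le2^{N-1}=4\Gamma. \tag{2}$$
Let $N\ge3$ and, following the majority orientation of Bárány and Lim, choose *minority representatives*, which have at most $N/2$ entries $+1$. Then
$$\mathrm{pair}(z)\le\Gamma,\qquad \mathrm{top}(z)\le2\Gamma. \tag{3}$$
Indeed, only vectors with $v_i=v_j=1$ contribute positively to $(z_i+z_j)/2$. Their other $N-2$ entries have negative sum, so there are at most $\Gamma$ of them. The second bound follows in the same way.

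A master needs $\mathrm{top}(x)$ to be small at only one known time. This lets Carol replace the top score by the pair score.

**LEMMA 2** *Let $H$ and $s\le q$ be nonnegative integers. If Carol can ensure $\mathrm{pair}(x)\le H$ and $\mathrm{top}(x)\le H+s$ after $q-s$ rounds, then $V(N,q)\le H+\sqrt{2s\ln N}$.*

**Proof:** If the leader stands at $H+d$ with $d>0$, all other coordinates are at most $H-d$. Carol decreases the leader for $d$ rounds, after which $\mathrm{top}(x)\le H$. She finishes with Lemma 1(c). ∎

**THEOREM 2** *For all $N\ge3$ and $k\ge0$, $\ \mathrm{WC}(N,k)\le2k+\Gamma+\sqrt{2\Gamma\ln N}$.*

**Proof:** For $q\le\Gamma$ we have $V(N,q)\le\Gamma$. For larger $q$, use (3) and Lemma 2 with $H=s=\Gamma$. Then apply Lemma 1(a). ∎

### 2.2. A shrinking table

For smaller $k$ the full table is too expensive. The strategy in Figure 1 lets it absorb only a fraction $\lambda$ of a move. This costs $\lambda\Gamma$ in pair score and reduces the variance of the remainder to $1-\lambda$. As the remainder spreads out, $\lambda$ is lowered. The random choices serve only to prove that a deterministic strategy exists.

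> **Strategy ST**
>
> **Input:** $r\in(0,1]$, an integer $J\ge1$, and $\epsilon>0$.
>
> 1. Put $Y_j=jr\Gamma/J$, $\ \lambda_j=r(1-j/J)$, $\ H_j=Y_j+(j+2)\epsilon\Gamma$, and
> $$q_j=\left\lceil\frac{Y_j^2-Y_{j-1}^2}{2(1-\lambda_j)\ln N}\right\rceil.$$
> 2. Keep a main table of minority representatives, with sum $z$. In phase $j$ write $y=x-\lambda_jz$.
> 3. For each phase $j=1,\dots,J$:
>
>    (A) Replace $\lambda_{j-1}$ by $\lambda_j$. This adds $(r/J)z$ to $y$.
>
>    (B) If some $y_i>H_j-\epsilon\Gamma$, play the table strategy with a separate, fresh table whose representatives have $v_i=-1$. Stop when $y_i\le H_j-\epsilon\Gamma$.
>
>    (C) Play $q_j$ rounds as follows. With probability $1/(2-\lambda_j)$, make the main table's move and update that table. Otherwise make the opposite move and leave the table unchanged.

*Figure 1.* The Shrinking Table strategy.

**THEOREM 3** *Fix $0<r\le1$ and $0<\tau<T(r)$. If $N\to\infty$ and $q\sim\tau\Gamma^2/\ln N$, then $V(N,q)\le(r+o(1))\Gamma$.*

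**Proof:** Up to rounding, $\Gamma^{-2}\ln N\sum_jq_j$ is a Riemann sum for $T(r)$. Fix $J$ so large that $\sum_jq_j\ge q$. Fix $\epsilon$ and any strategy for Paul.

In step (C), $y$ moves by $(1-\lambda_j)v$ or by $-v$, where $v$ is the table's move. Each coordinate of this increment has mean zero and variance $1-\lambda_j$. Write $y=M+d$, where the martingale $M$ collects these increments and $d$ collects steps (A) and (B). By (2), $\|d\|_2\le4(J+1)\Gamma$. So at the start of each step (C), only $O(1)$ coordinates have $d_i>\epsilon\Gamma$. Call them *marked*.

A martingale with increments at most 1 and total conditional variance at most $\sigma^2$ ever rises by $a$ with probability at most $\exp(-a^2/(2\sigma^2+2a))$ (Freedman, 1975). Through phase $j$, the total variance of $M_i$ is at most $Y_j^2/(2\ln N)+J$. Therefore, with probability $1-o(1)$, the following hold in every phase $j$:

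- every $M_i$ stays below $Y_j+\epsilon\Gamma$;
- no marked $M_i$ rises by $\epsilon\Gamma-1$ above its value at the start of step (C).

Assume both. We show by induction that $\mathrm{top}(y)\le H_j$ at the end of phase $j$.

After (A), (3) gives $\mathrm{pair}(y)\le H'$, where $H'=H_j-\epsilon\Gamma$. During (B), no sum $y_i+y_{i'}$ involving the leader $i$ exceeds its initial value, and $y_i>H'-1$. So all other coordinates stay below $H'+1$. During (C), marked coordinates of $y$ stay below $H_j$, and unmarked ones stay below $Y_j+2\epsilon\Gamma\le H_j$. This completes the induction.

At all times, then, $\mathrm{pair}(x)\le H_j+\lambda_j\Gamma\le H_J$ and $\mathrm{top}(x)\le H_J+4\Gamma$. No strategy of Paul forces a violation of these bounds. The game is finite, so some deterministic strategy of Carol maintains them. Apply Lemma 2 with $s=4\Gamma$ and let $\epsilon\to0$. ∎

### 2.3. Comparison with Binomial Weighting

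Put $\tau=2k\ln N/\Gamma^2$. If $\tau\to0$, Theorem 1 and (1) give $\mathrm{WC}-2k\sim\mathrm{BW}-2k$.

If $\tau$ is bounded away from zero, then $k$ is exponential in $N$, and the Berry–Esseen theorem gives $\mathrm{BW}-2k\sim2\sqrt{k\ln N}=\Gamma\sqrt{2\tau}$. The optimal excess is smaller by the factor $\rho(\tau)/\sqrt{2\tau}$. Since $T(r)>r^2/2$, this factor is always below 1. It equals $1/\sqrt2$ at $\tau=1$ and tends to zero as $\tau$ grows.

## 3. Lower Bounds

**THEOREM 4**

a. *If $N\to\infty$ and $e^{\sqrt{\ln N}}\le q\le2^{N/2}$, then $W(N,q)\ge(1-o(1))\sqrt{2q\ln N}$.*

b. *Fix $0<r<1$ and $\tau>T(r)$. If $N$ is large and $q\ge\tau\Gamma^2/\ln N$, then $W(N,q)>r\Gamma$.*

Both parts are proved by contradiction. Suppose $W(N,q)\le R$, and fix a deterministic optimal strategy for Carol. Write $X=x/R$. Since Paul can freeze a pair, every history of length $t\le q$ consistent with this strategy has $\mathrm{pair}(X)\le1$. Let $\mathcal H$ be the finite set of these histories whose last position has $\mathrm{top}(X)\le4$. We maximize a potential over $\mathcal H$ and then show that Paul can increase it.

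### 3.1. A potential for the leading experts

Fix a small $\epsilon$ with $1/\epsilon$ an integer, and put
$$\delta=\epsilon/20,\qquad J=1/\epsilon+2,\qquad m=\lfloor N^{1-\epsilon}\rfloor,\qquad L=N^{\epsilon/30}.$$
Call the first $m$ experts *contenders*. Let
$$\phi(s)=e^s\ln(1+e^{s\ln^2N}),\qquad \phi_p(s)=\mathbf E\,\phi(s+\sqrt p\,G).$$
Then $\phi_p'>0$, $\ \phi_p''\ge\phi_p$ and $\partial_p\phi_p=\phi_p''/2$. The first four derivatives of $\phi_p$ are at most polylog times $\phi_p$ in absolute value. Also $\phi_p(s)$ is polylog for $s\le5$ and $p\le1$.

For $0\le j\le J$ define
$$p_j=\frac{(j\epsilon)^2}{2(1-2\epsilon)\ln N},\qquad Z_j(p,X)=\sum_{i\le m}\phi_{(p_j-p)_+}(X_i-j\epsilon),$$
and let
$$F(p,X)=-\frac1{\ln N}\ln\sum_{j=0}^J\frac{Z_j(0,0)}{Z_j(p,X)}.$$
Each $Z_j$ is a smooth analogue of a total binomial weight. The potential $F$ tracks the one that has done worst.

Let $w_j=\nabla\ln Z_j$. Let $\mu$ be the probability vector with $\mu_j$ proportional to $Z_j(0,0)/Z_j$, and put $\bar w=\sum_j\mu_jw_j$. Differentiation gives
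$$\nabla F=\frac{\bar w}{\ln N},\qquad \nabla^2F=D+\frac{\bar w\bar w^{\top}-2\sum_j\mu_jw_jw_j^{\top}}{\ln N},\qquad \partial_pF\ge-\frac\eta2. \tag{4}$$
Here $D=\sum_j\mu_j\nabla^2Z_j/(Z_j\ln N)$ is diagonal, and $\eta=\operatorname{tr}D$ lies between $1/\ln N$ and polylog. The derivative bounds on $\phi_p$ show that $F$, $\eta$, and the first two derivatives of $F$ along sign vectors are polylog-Lipschitz in $(p,X)$ for the maximum norm.

Call a sign vector $v$ *typical* if $|\langle w_j,v\rangle|\le2L^{-6}$ for all $j$.

**LEMMA 3** *Let $N$ be large, $\mathrm{top}(X)\le4$ and $F(p,X)\ge-9\delta$.*

a. *If $p\ge p_j$, then at least two contenders have $X_i>(j-1)\epsilon$.*

b. *For independent uniform sign vectors $v,v'$, all of $|\langle w_j,v\rangle|$ and $|v^{\top}Dv'|$ are at most $L^{-6}/2$, except with probability $N^{-\omega(1)}$. This remains true if two coordinates are fixed.*

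c. *$\nabla^2F$ is positive semidefinite on the span of any two typical vectors.*

**Proof:** We have $Z_j(0,0)\ge m\ln2\cdot\Pr(\sqrt{p_j}\,G\ge j\epsilon)\ge N^{\epsilon-o(1)}$. Hence $Z_j\ge N^{-9\delta}Z_j(0,0)\ge N^{\epsilon/2}$. Each term of $Z_j$ is polylog. If $p\ge p_j$ and $X_i\le(j-1)\epsilon$, the $i$th term is at most $e^{-\epsilon\ln^2N}$. This gives (a).

The vectors $w_j$ and the diagonal of $D$ have polylog $\ell_1$-norm and entries at most $N^{-\epsilon/2}\cdot$polylog. Since $L^{-6}=N^{-\epsilon/5}$, Hoeffding's inequality gives (b).

For (c), write $d=\alpha d^++\beta d^-$ with $d^\pm=(v\pm v')/2$. These two vectors have disjoint supports and entries in $\{0,\pm1\}$. Therefore
$$\langle w_j,d\rangle^2\le2\alpha^2\langle w_j,d^+\rangle^2+2\beta^2\langle w_j,d^-\rangle^2\le4L^{-6}\sum_iw_{ji}d_i^2.$$
Since $D_{ii}\ge\sum_j\mu_jw_{ji}/\text{polylog}$, the term $D$ in (4) dominates the negative term. ∎

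Because $\mathrm{pair}(X)\le1$, part (a) with $j=0$ and with $j=J$ shows that on $\mathcal H$
$$F\ge-9\delta\quad\text{implies}\quad\mathrm{top}(X)\le3\ \text{ and }\ p<p_J. \tag{5}$$

To cancel first-order terms we use the last $b$ experts as *tags*. They have the fixed weights $g/2,g,2g,\dots,2^{b-2}g$, where $g=\delta2^{1-b}$. Their total weight is below $\delta$, and their signed sums are all the odd multiples of $g/2$ in $(-\delta,\delta)$.

**Proof of Theorem 4(a):** Take $R=(1-5\epsilon)\sqrt{2q\ln N}$, $\ b=\lfloor N/2\rfloor$ and $p(t)=(1-\epsilon)t/R^2$, so that $p(q)>p_J$. Let $U$ be $F(p(t),X)$ plus the weighted sum of the tag coordinates of $X$.

At a maximum of $U$ over $\mathcal H$ we have $U\ge F(0,0)=-o(1)$, so $F\ge-5\delta$. By (5), the history stays in $\mathcal H$ after one more round. Paul offers a typical $v$, with tag entries chosen so that $|\langle\nabla U,v\rangle|\le g/2$. By (4), either reply increases $R^2U$ by at least
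$$\eta/2-(1-\epsilon)\eta/2-Rg/2-O(L^{-6})-\text{polylog}/R>0.$$
This is a contradiction, and $\epsilon$ was arbitrary. ∎

### 3.2. The critical range

When $R$ is comparable to $\Gamma$, nearly balanced vectors are scarce, and Paul must use almost all of them. The first lemma below says how much he can gain from a given supply. The second says that the supply is very rarely short. Put
$$\Lambda_\ell(c)=\mathbf E(\ell G-|c|)_+=\tfrac12\big(\mathbf E|c+\ell G|-|c|\big),\qquad\text{so that}\quad\int\Lambda_\ell(c)\,dc=\ell^2/2.$$

**LEMMA 4** *Fix an integer $h\ge5$ and $C\ge1$. Put $\ell=L^h$ and $M=(\ln N)^C$, and let $N$ be large. Let $S$ be a set of at most $M\ell$ sign vectors, $c\in\mathbb R^N$, $Q$ a symmetric matrix, $\eta\in[1/M,M]$ and $\lambda\in[1/M,1]$. Let $B$ be a Brownian motion in $\mathbb R^N$, with any covariance. Suppose that for all $v\in S$ and $v'\in S\setminus\{v\}$:*

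1. *$|v^{\top}Qv-\eta|\le M/L$ and $|v^{\top}Qv'|\le M/L^6$;*
2. *$\langle B,v\rangle$ is a standard Brownian motion, and its correlation with $\langle B,v'\rangle$ is at most $1-1/M$ in absolute value.*

*Then against any deterministic Carol, Paul can play $\nu\le N^{O(1)}$ rounds, depending on $B$, whose total displacement $\Delta$ satisfies*
$$\mathbf E\Big[\langle c+B(\ell^2),\Delta\rangle+\tfrac12\Delta^{\top}Q\Delta-\tfrac12(1-\lambda)\eta\nu\Big]\ge\lambda\sum_{v\in S}\Lambda_\ell(\langle c,v\rangle)-\frac{\ell^2}M.$$

**LEMMA 5** *For every $C>0$ there is an $A>0$ such that the following holds for fixed $A'\ge A$, fixed $\theta>0$ and large $n$. Let $\mathcal V\subseteq\{\pm1\}^n$ with $|\mathcal V|\ge2^{n-3}$. Let $I\subseteq\mathbb R/\mathbb Z$ be an arc of length $p$, where $n^A\le2^np\le n^{A'}$. For $\xi$ uniform on $(\mathbb R/\mathbb Z)^n$, put $\mathcal Z=\{v\in\mathcal V:\langle\xi,v\rangle\in I\}$. Then*
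$$\Pr\Big(\big||\mathcal Z|-p|\mathcal V|\big|>\theta p|\mathcal V|\Big)\le2^{-Cn}.$$

The proofs are in Appendices A and B.

**Proof of Theorem 4(b):** Take $R=r\Gamma$, $\ b=\lceil3\log N\rceil$, $\ n=N-b$ and $\gamma=r\delta$. Then $Rg=\gamma2^{n-2}$.

*Step 1: the potential.* Let $y(p)$ interpolate linearly between the values $y(p_j)=(j-3)\epsilon$, and be constant beyond $p_J$. Put $\lambda(p)=r(1+\epsilon-y(p))$. Define $p(t)$ by
$$p(0)=0,\qquad p'(t)=\big(1-\lambda(p)-\epsilon\big)/R^2.$$
For small $\epsilon$ the right side is positive, and $p$ reaches $p_J$ at time $(T(r)+O(\epsilon))\Gamma^2/\ln N$. Fix $\epsilon$ so small that this time is at most $(1-\epsilon)q$.

Let $f\in\mathbb R^N$ vanish on the contenders and equal the tag weights on the tags. Its other entries lie in $[0,g)$ and are chosen in Step 2. Call the first $m_0=\lceil\ln^2N\rceil$ contenders *scramblers*. Put $a_i=(\ln N)^{-3}$ for scramblers and $a_i=N^{-2}$ for the other contenders. Let $\psi(s)=2s+\sqrt{1+s^2}-1$.

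For a pair $\pi$ of contenders with average coordinate $X_\pi$, define
$$U(t,X,\pi)=F(p,X)+\langle f,X\rangle+\sum_{i\le m}a_i\psi(X_i)+\delta\left[y+\frac{(X_\pi-y)_+^2}{2(1+\epsilon-y)}\right],$$
where $p=p(t)$ and $y=y(p)$. For $X_\pi\le1+\epsilon$, the bracket is nondecreasing in $y$, and hence in $t$.

The empty history has $U\ge-\delta$. On $\mathcal H$ we have $F\le o(1)$, by the term $j=0$ in its definition. The positive parts of the remaining terms of $U$ sum to at most $7\delta$. So any history in $\mathcal H$ with $U\ge-2\delta$ has three properties:

- $F\ge-9\delta$, and Lemma 3 applies.
- By (5), every continuation by $N^{O(1)}$ rounds lies in $\mathcal H$.
- Each contender has $X_i\ge-1/a_i$, because $\psi(s)\le s$ for $s\le0$. Hence $a_i\psi''\ge a_i^4/4$ near $X_i$.

*Step 2: the choice of $f$.* For $w\in\mathbb R^m$ and $v\in\{\pm1\}^n$, reduce
$$\sum_{i\le m}w_iv_i+\sum_{m<i\le n}f_iv_i-g/2$$
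modulo $g$ into $(-g/2,g/2]$, and multiply by $R$. Call the result the *threshold* of $v$ at $w$.

Take $A$ from Lemma 5 with $C=J+3$. Fix $h$ with $\ell=L^h\ge N^{A+2}$, and fix a large integer $K$. Cut the *window* $[-K\ell,K\ell]$ into intervals of length $\ell/K$.

A *family* is a set of size at least $(1-1/K)2^{n-2}$ of the form
$$\mathcal V=\{v\in\{\pm1\}^n:\ v=+1\text{ on }\pi,\ \ |\langle\hat w_j,v\rangle|\le L^{-6}\text{ for }0\le j\le J\},$$
where each $\hat w_j\in[0,1]^m$ has coordinates in $N^{-2}\mathbb Z$. Since $m\ln N=o(N)$, there are $2^{o(N)}$ families. Call $w$ *rich* for $\mathcal V$ if every interval contains the thresholds of at least $(1-3/K)\ell/(K\gamma)$ members of $\mathcal V$.

Let $\mathcal E(\mathcal V)$ be the Euclidean $1/R$-neighbourhood of the points of $[-N,N]^m$ that are not rich. Moving $w$ by $1/R$ moves each threshold by less than $N$. So at a point of $\mathcal E(\mathcal V)$, some interval, shortened by $N$ at both ends, falls short of its mean count by a fraction at least $1/K$.

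Draw the free entries of $f$ uniformly from $[0,g)$. By Lemma 5 and periodicity in $w$, the expected volume of $\mathcal E(\mathcal V)$ is at most $2^{o(N)-(J+3)n}$. By Markov's inequality we can fix $f$ so that
$$\operatorname{vol}\mathcal E(\mathcal V)\le2^{-(J+2)N}\quad\text{for every family }\mathcal V. \tag{6}$$

Call two distinct vectors *twins* if they agree on the contenders and their thresholds differ by at most $2K\ell$ modulo $Rg$. This does not depend on $w$. At most $2^{2n-m}$ pairs agree on the contenders, and each is a pair of twins with probability $N^{O(1)}2^{-n}$. So we may also require that there are at most $N^{O(1)}2^{n-m}$ pairs of twins.

*Step 3: a maximum in general position.* We perturb the maximum in the manner of Jensen (1988).

Let $(t_0,X^0,\pi)$ maximize $U$ over $\mathcal H$ and over pairs. From now on $\pi$ is fixed, and $w_j,D,\eta,\lambda,y$ denote values at this point. The pair $\pi$ is a best pair of contenders, and Lemma 3(a) gives $X^0_\pi\ge y+\epsilon$. Round the $w_j$ to obtain a family $\mathcal V$. It is large enough by Lemma 3(b), and its members are typical.

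Draw $z$ uniformly from $[0,N^{-100}]^m$, extend it by zeros, and put
$$U_z(t,X)=U(t,X+z,\pi)-N^{-10}\Big[(p(t)-p(t_0))^2+\sum_{i\le m}(X_i+z_i-X_i^0)^2\Big].$$
Let $\Phi(z)=\max_{\mathcal H}U_z$. The function $U$ is polylog-Lipschitz in $X$. Comparison with $(t_0,X^0)$ therefore shows that every maximizer has $U\ge-2\delta$, and lies within $N^{-40}$ of $(p(t_0),X^0)$ in $p$ and on the contenders. For almost every $z$, the vector $\xi=\nabla\Phi(z)$ is the contender part of $\nabla U_z$ at a maximizer. It has polylog $\ell_1$-norm.

**Claim.** If $\nabla^2F(p(t_0),X^0)$ is positive semidefinite on a $d$-dimensional subspace $E\subseteq\mathbb R^m$, then the projection of $\xi$ on $E$ has density at most $N^{111d}$.

To see this, consider the histories that attain $\Phi$ for some $z$. For each of them, throughout the cube, the $\psi$ terms have curvature at least $N^{-8}/4$, the bracket in $U$ is convex, and $\nabla^2F$ is within $N^{-30}$ of its original value. So $\Phi$ is $N^{-10}$-strongly convex on every slice parallel to $E$. On such a slice, the map from $z$ to the projection of $\xi$ has an $N^{10}$-Lipschitz inverse. The projection of the cube on $E^\perp$ has volume at most $\binom md N^{-100(m-d)}$. Integrating over slices proves the claim.

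First take $E=\bigcap_jw_j^\perp$, which qualifies by (4) and has codimension at most $J+1$. By (6), the projection on $E$ of the points of $[-N,N]^m$ that are not rich has volume $O(R^{J+1})2^{-(J+2)N}$. Since $N^{111m}=2^{o(N)}$, the vector $\xi$ is rich with probability $1-o(1)$.

Next call a pair of distinct $v,v'\in\mathcal V$ *bad* if $|v^{\top}Dv'|>L^{-6}$, or if they agree on more than $3/4$ of the scramblers. By Lemma 3(b) and Hoeffding's inequality there are $N^{-\omega(1)}4^n$ bad pairs.

- If $v,v'$ differ on the contenders, their contender parts span a plane, since both are $+1$ on $\pi$. By Lemma 3(c) and the claim, both thresholds at $\xi$ lie in the window with probability at most $N^{O(1)}4^{-n}$.
- If they agree on the contenders, both can lie in the window only if they are twins. By the claim with $d=1$, the probability is then at most $N^{O(1)}2^{-n}$.

So we can fix $z$ for which $\xi$ is rich and the window contains no bad pair.

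*Step 4: Paul improves the maximum.* Let $S$ consist of $\lceil(1-3/K)\ell/(K\gamma)\rceil$ members of $\mathcal V$ from each interval.

For $v\in S$, the bracket in $U$ contributes between $0$ and $(1-\epsilon/2)\delta$ to $\langle\nabla U_z,v\rangle$. All other terms except the tags contribute $o(1)$. So we can extend $v$ to the tags in such a way that, with $c=R\nabla U_z$, the product $\langle c,v\rangle$ equals its threshold. For $K$ large enough,
$$\sum_{v\in S}\Lambda_\ell(\langle c,v\rangle)\ge(1-\epsilon/4)\frac{\ell^2}{2\gamma}. \tag{7}$$

Let $Q=\nabla^2F$ at the new maximizer. By Taylor's theorem and (4), a continuation by $\nu\le N^{O(1)}$ rounds with displacement $\Delta$ increases $R^2U_z$ by at least
$$\langle c,\Delta\rangle+\tfrac12\Delta^{\top}Q\Delta-\tfrac12(1-\lambda-\tfrac\epsilon2)\eta\nu+\frac{\gamma\Delta_\pi^2}{2\lambda}+\frac{\sum_{i\le m_0}\Delta_i^2}{2(\ln N)^{13}}-o(1). \tag{8}$$
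Here the $\psi$ terms absorb the curvature of the penalty, and half of the margin $\epsilon$ in $p'$ absorbs its time derivative. The remainder is $N^{O(1)}/R$.

Let $\sigma=(\ln N)^{-7}$, let $e_\pi$ be the average of the two unit vectors of $\pi$, and put
$$B=\sqrt{1-\sigma^2}\,B_0e_\pi+\frac{\sigma}{\sqrt{m_0}}\sum_{i\le m_0}B_ie_i,$$
where $B_0,\dots,B_{m_0}$ are independent standard Brownian motions. Completing squares shows that the two last quadratic terms of (8) have total expectation at least
$$\mathbf E\langle B(\ell^2),\Delta\rangle-\frac{\lambda\ell^2}{2\gamma}-\frac{\ell^2}{2\ln N}.$$

The members of $S$ are typical and contain no bad pair. So Lemma 4 applies, with $\lambda+\epsilon/2$ in place of $\lambda$. By (7), Paul can make the expectation of (8) at least
$$\Big[(\lambda+\tfrac\epsilon2)(1-\tfrac\epsilon4)-\lambda-o(1)\Big]\frac{\ell^2}{2\gamma}>0.$$
Some continuation therefore increases $U_z$, a contradiction. ∎

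### 3.3. Proof of Theorem 1

Passing to subsequences, assume that $\tau=2k\ln N/\Gamma^2$ tends to a limit $\tau^*\in[0,\infty]$.

For the upper bound, let $q=\mathrm{WC}(N,k)$. Then $q\sim2k$ by (1), and $q-2k\le V(N,q)$. Apply Lemma 1(c) if $\tau^*=0$, Theorem 3 if $0<\tau^*<1$, and Theorem 2 if $\tau^*\ge1$.

If $\tau^*>0$, the lower bound follows from Lemma 1(b) and Theorem 4(b). If $\tau^*=0$, we need an excess of $(2-o(1))\sqrt{k\ln N}$. There are three cases.

1. *$2k<e^{\sqrt{\ln N}}$.* Theorem 3 of Cesa-Bianchi et al. (1996) gives $\mathrm{WC}\ge q$ whenever $2^q(1+\ln\binom q{\le k})\le N\binom q{\le k}$. For $q=2k+\lfloor2(1-\epsilon)\sqrt{k\ln N}\rfloor$, Stirling's formula gives $2^{-q}\binom qk=N^{-(1-\epsilon)^2+o(1)}$, so the condition holds.

2. *$e^{\sqrt{\ln N}}\le2k\le2^{N/2}$.* Use Lemma 1(b) and Theorem 4(a).

3. *$2k>2^{N/2}$.* Fix a small $\tau_0>0$. There is an $n$ with $N/5<n\le N$ and $\tau_n=2k\ln n/4^{n-3}\in[\tau_0/4,\tau_0]$. By Theorem 4(b),
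$$W(N,2k)\ge W(n,2k)\ge(2-o(1))\frac{\rho(\tau_n)}{\sqrt{2\tau_n}}\sqrt{k\ln n}.$$
Since $\ln n\sim\ln N$, letting $\tau_0\to0$ finishes the proof. ∎

## 4. Conclusions

The excess of the optimal deterministic mistake bound over $2k$ is now known up to a factor $1+o(1)$ as $N\to\infty$, uniformly in $k$. The binomial bound gives the right excess precisely when $k\ln N=o(4^N)$. For larger $k$, a master gains from the fact that the experts can split in only $2^{N-1}$ ways, and the shrinking table captures all of this gain asymptotically.

We have not estimated the $o(1)$ term, and the exact value for fixed $N$ remains open. The master of Theorem 2 is explicit. That of Theorem 3 comes from a probabilistic argument, and we make no claim about its running time.

## Appendix A. Proof of Lemma 4

We use induction on $h$, for all $C$ at once. Write $c_v(s)=\langle c+B(s),v\rangle$, and let $H$ be the matrix $(v^{\top}Qv')_{v,v'\in S}$. Call the bracket in the lemma the *payoff*.

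*The case $h=5$.* Condition 1 gives $H\succeq\eta'I$ with $\eta'=\eta-2M^2/L$. Let $n_v$ be the signed number of plays of $v$ so far. Paul plays $v$ whenever $Y_v=c_v(s)+\eta'n_v$ equals zero, up to $\lceil\ell^2\rceil$ times.

The quantity $\sum_v(c_v(s)n_v+\eta'n_v^2/2)$ changes by martingale increments between plays. At each play it rises by exactly $\eta'/2$, whichever sign Carol picks. So the expected payoff is at least $\frac12(\eta'-(1-\lambda)\eta)\,\mathbf E\nu$.

Until the limit on plays is reached,
$$0\le|Y_v|=|c_v(0)|+\beta_v(s)+\eta'\cdot(\text{number of plays of }v),$$
where $\beta_v=\int\operatorname{sign}(Y_v)\,dc_v$ is a standard Brownian motion. By the reflection principle, $-\min_{s\le\ell^2}\beta_v(s)$ is distributed as $\ell|G|$. So the expected number of plays of $v$ is at least $2\Lambda_\ell(c_v(0))/\eta'-o(1)$. Since $\sum_v\Lambda_\ell(c_v(0))\le M\ell^2$, the claim follows.

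*The inductive step.* Let $h\ge6$, $\ \ell'=\ell/L$ and $M'=(M\ln N)^4$. We set aside a reserve
$$P(\Delta)=\frac{L^4}\ell\sum_{v\in S}(v^{\top}Q\Delta)^2,$$
and define $Q'$ by $\frac12\Delta^{\top}Q'\Delta=\frac12\Delta^{\top}Q\Delta-P(\Delta)$. The matrix corresponding to $Q'$ is $H-(2L^4/\ell)H^2$. Since $\ell\ge L^6$, it satisfies condition 1 with $M'$ in place of $M$. Also $(L^4/\ell)\|H\|=o(1)$, so
$$\sum_{v\in S}(v^{\top}Q'\Delta)^2\le2\ell P(\Delta)/L^4. \tag{A.1}$$

Paul plays $\lfloor L^2\rfloor$ epochs of duration $\ell'^2$, starting at times $s_i=i\ell'^2$. The leftover time changes $\sum_v\Lambda_\ell(c_v(0))$ by at most $M\ell^2/L$. At the start of epoch $i$, with current displacement $\Delta$, he acts as follows.

- If $P(\Delta)>M\ell^2$, he stops for good.
- Otherwise let $S_i=\{v\in S:|c_v(s_i)|\le\ell'\ln N\}$. If $|S_i|>M'\ell'$, he skips the epoch.
- Otherwise he uses the induction hypothesis with $S_i$, $Q'$, $M'$ and the vector $c+B(s_i)+Q'\Delta$.

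The expected payoff is the sum of the expected epoch payoffs, plus the expected final reserve. By the second formula for $\Lambda$, the terms $\sum_{v\in S}\Lambda_{\ell'}(c_v(s_i))$ telescope in expectation to $\sum_v\Lambda_\ell(c_v(0))$, apart from the leftover. If Paul stops, the remaining terms have conditional expectation at most $|S|\ell\le M\ell^2$, which the reserve covers. Before he stops, there are four losses.

1. The induction hypothesis loses at most $\ell^2/M'$ in total.

2. Vectors outside $S_i$ contribute $N^{-\omega(1)}$.

3. The arguments of $\Lambda_{\ell'}$ are shifted by $v^{\top}Q'\Delta$. This function is 1-Lipschitz. By (A.1) and Cauchy–Schwarz, the loss per epoch is at most $\sqrt{2MM'/L}\,\ell'^2$. The total is at most $\sqrt{2MM'/L}\,\ell^2$.

4. A skipped epoch loses at most $\ell'|S_i|$. For $i=0$ this is at most $M\ell^2/L$. For $i\ge1$, condition 2 bounds the joint density of $c_v(s_i)$ and $c_{v'}(s_i)$ by $M/s_i$. Hence
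$$\mathbf E\big[|S_i|(|S_i|-1)\big]\le4M^3\ell^2\ln^2N/i.$$
The expected loss is at most $2/M'$ times this. Summing over $i$ gives $O(\ell^2/(M\ln N))$.

All these losses are $o(\ell^2/M)$. ∎

## Appendix B. Proof of Lemma 5

We bound a high central moment after deleting the tuples that have long linear dependencies. Moments of subset sums were organized by linear dependence in Borgs, Chayes, Mertens and Nair (2009). The following count is in the spirit of Odlyzko (1988).

A subspace of dimension $d$ contains at most $2^d$ sign vectors. Call an independent $d$-tuple *$s$-wild* if some sign vector is a combination of its entries with at least $s$ nonzero coefficients. For fixed $s$ and $d=o(n)$,
$$\text{the fraction of }d\text{-tuples that are }s\text{-wild is at most }(3/\sqrt s)^n. \tag{B.1}$$
Indeed, choose $d$ coordinates on which the tuple is invertible, and the signs of the combination there. There are $\binom nd2^d=2^{o(n)}$ choices. Together with the tuple's entries in those coordinates, they determine the coefficients. A random signed sum with at least $s$ nonzero terms takes any given value with probability at most $1/\sqrt s$ (Erdős, 1945). So each other coordinate equals $\pm1$ with probability at most $2/\sqrt s$, independently.

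Choose constants, in this order, with $s_1$ and $s$ integers:
$$3/\sqrt{s_1}\le2^{-C-1},\qquad C_1=(2s_1+2)(C+1),\qquad3/\sqrt s\le2^{-2C_1-C-1},\qquad A=2s.$$
Put $a=2^np$ and $\mu=p|\mathcal V|\ge a/8$. Choose an even integer $u$ with $a^u=2^{(C_1+o(1))n}$. Then $u=O(n/\ln n)$.

A tuple is *tame* if none of its minimal dependent subfamilies has more than $s$ entries. In a tame tuple of length at most $2u$, an entry in the span of its predecessors has at most $(4u)^s\le n^s\le\sqrt a$ possible values.

Let $N_j$ count the tame $j$-tuples of members of $\mathcal Z$, and put
$$\Psi=\sum_{j=0}^u\binom uj(-\mu)^{u-j}N_j=\sum_{\mathbf v\in\mathcal V^u}\ \sum_{S\subseteq[u]}(-p)^{u-|S|}\,\mathbf 1\{\mathbf v_S\text{ is tame and lies in }\mathcal Z\}.$$
Let $\mathcal B$ be the event that some $u$-tuple in $\mathcal Z$ is not tame. Outside $\mathcal B$ we have $\Psi=(|\mathcal Z|-\mu)^u$.

*The mean of $\Psi$.* If $v_i$ lies outside the span of the other entries, then $\langle\xi,v_i\rangle$ is uniform and independent of their values, and $v_i$ does not affect tameness. So the terms $S$ and $S\cup\{i\}$ cancel in expectation.

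For the remaining tuples, fix $S$ and list its entries first. Fix also the positions of the $\nu$ entries that lie in the span of their predecessors. There are at most $4^u$ such choices. A term has expectation at most $p^{u-|S|+\operatorname{rank}\mathbf v_S}$ in absolute value. Summing entry by entry gives the following factors:

- at most $a$ for each basis entry;
- at most $\sqrt a$ for each dependent entry in $S$;
- at most $2^up\le1$ for each dependent entry outside $S$.

The sum is thus at most $a^{u-\nu/2}$.

Every basis entry occurs in the expansion of some dependent entry. So if $\nu<u/(s_1+1)$, the basis is $s_1$-wild, and (B.1) supplies a further factor $(3/\sqrt{s_1})^n$. In both cases we obtain
$$|\mathbf E\Psi|\le a^u\,2^{-(C+1-o(1))n}. \tag{B.2}$$

*The event $\mathcal B$.* Call a tuple of length at most $2u$ *critical* if it is not tame but becomes tame when its last entry is deleted. Let $X$ count the critical tuples in $\mathcal Z$. On $\mathcal B$, each tame tuple in $\mathcal Z$ of length at most $u$ extends to a critical one. Hence $\mathbf 1_{\mathcal B}\le X$ and $|\Psi|\mathbf 1_{\mathcal B}\le(1+\mu)^uX$.

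To count critical tuples, fix the positions of a minimal dependent subfamily with more than $s$ entries. It contains the last entry. Its other entries form an $s$-wild tuple, which we list first. The last entry then has at most $2^{2u}$ possible values. Each remaining entry contributes a factor of at most $a+\sqrt a$ to the expectation. By (B.1),
$$\mathbf EX\le2^{O(u)}a^{2u}(3/\sqrt s)^n\le2^{-(C+1-o(1))n}. \tag{B.3}$$

By Markov's inequality, the probability in the lemma is at most
$$\mathbf EX+\frac{|\mathbf E\Psi|+(1+\mu)^u\,\mathbf EX}{(\theta\mu)^u}.$$
Since $(a/\theta\mu)^u=2^{o(n)}$, the bounds (B.2) and (B.3) make this at most $2^{-Cn}$. ∎

## References

Bárány, I. (1979). On a class of balancing games. *Journal of Combinatorial Theory A*, 26:115–126.

Bárány, I. & Lim, J. (2025). Balancing games on unbounded sets. arXiv:2512.03273.

Borgs, C., Chayes, J., Mertens, S. & Nair, C. (2009). Proof of the local REM conjecture for number partitioning I. *Random Structures and Algorithms*, 34:217–240.

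Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D.P., Schapire, R.E. & Warmuth, M.K. (1997). How to use expert advice. *Journal of the ACM*, 44:427–485.

Cesa-Bianchi, N., Freund, Y., Helmbold, D.P. & Warmuth, M.K. (1996). On-line prediction and conversion strategies. *Machine Learning*, 25:71–110.

Cooper, J.N. & Ellis, R.B. (2009). Linearly bounded liars, adaptive covering codes, and deterministic random walks. arXiv:0909.0029.

Ellis, R.B., Ponomarenko, V. & Yan, C.H. (2005). The Rényi–Ulam pathological liar game with a fixed number of lies. *Journal of Combinatorial Theory A*, 112:328–336.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902.

Filmus, Y., Hanneke, S., Mehalel, I. & Moran, S. (2023). Optimal prediction using expert advice and randomized Littlestone dimension. arXiv:2302.13849.

Freedman, D.A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3:100–118.

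Jensen, R. (1988). The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations. *Archive for Rational Mechanics and Analysis*, 101:1–27.

Littlestone, N. & Warmuth, M.K. (1994). The weighted majority algorithm. *Information and Computation*, 108:212–261.

Odlyzko, A.M. (1988). On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory A*, 47:124–133.

Spencer, J. (1977). Balancing games. *Journal of Combinatorial Theory B*, 23:68–74.
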